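\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite,algorithm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{{\mathsf E}}
\newcommand{\Ent}{{\mathsf H}}
\newcommand{\MI}{{\mathsf I}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\no}{\nonumber}

\begin{document}
\title{Memory Requirements of Near-Optimal Control for Multiplicative-Noise Systems with Input Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much memory a controller needs in order to come within $\epsilon$ of the optimal average quadratic cost of a linear It\^o system with input delay and multiplicative noise. We assume that the Riccati-ZXL equations have a positive definite solution, that the additive noise is nondegenerate, and that the state is sampled exactly at a rate chosen by the designer. Controllers may be nonlinear and time-varying, and memory is the entropy of what they store between samples. Apart from a degenerate case in which static feedback is optimal, there are two regimes. If the noise does not depend on the input, the memory grows like a power of $1/\epsilon$, and we find the exponent and the exact constant. If the noise depends on the input, however weakly, then $\Theta(\log(1/\epsilon))$ bits are necessary and sufficient. The controller that achieves this forgets the pending inputs and reads them back from the noise intensity when they arrive. Its number of registers does not depend on the delay or on the sampling rate. With probability tending to one as the sampling is refined, a variant attains the same performance when the noise coefficients are unknown, using one trajectory and no initial stabilizing gain.
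\end{abstract}

\section{Introduction}
Linear quadratic regulation with multiplicative noise is a standard benchmark for learning-based control \cite{gravell,nali}. Input delay adds a difficulty of its own: the optimal controller has to account for every input that has been issued and has not yet arrived. If the delay spans $d$ samples, the usual remedy is to append these $d$ inputs to the state \cite{xu}. This is costly in learning time and in memory, and memoryless approximations have been proposed for that reason \cite{schuitema}.

For multiplicative-noise systems, Wang, Zhao, Zhang, Xu and Li \cite{wang} gave a policy iteration that avoids the augmented state. They assume that the drift is known and the noise coefficients are unknown, and they build on the predictor feedback of \cite{zhang2015}. The number of quantities to be learned is then linear in $d$ instead of quadratic. However, the resulting controller still stores all pending inputs, and $d$ grows without bound as the sampling is refined. It is natural to ask whether this storage can be avoided as well.

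Two lines of work are close to this question. The first approximates delays and predictors by rational filters \cite{glover,mirkin}, with recent lower bounds in \cite{francois}. It counts the states of a linear filter, and gives no limit for nonlinear controllers. The second studies the tradeoff between cost and communication rate \cite{kostina}; in \cite{fox} the memory of the controller is itself treated as a channel, for delay-free Gaussian systems. To our knowledge, the memory that an input delay forces on a general controller has not been determined, even for additive noise.

We work with the It\^o model, in which the physical delay $h$ is fixed and $d$ is free. Its optimal controller was found in \cite{zhang2017}; see also \cite{ruixue}. It is determined by the Riccati-ZXL equations, which we write as
\begin{align}
&A'P+PA+Q+\bar A'Z\bar A=K'\Upsilon K,\label{ric1}\\
&Z=e^{A'h}Pe^{Ah}+\int_0^he^{A's}(Q+\bar A'Z\bar A)e^{As}ds\label{ric2}
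\end{align}
with
\begin{align}
\Upsilon=R+\bar B'Z\bar B,\qquad K=\Upsilon^{-1}(B'P+\bar B'Z\bar A).\label{ric3}
\end{align}
Here $\bar A$ and $\bar B$ are the coefficients of the state-dependent and input-dependent noise. The optimal controller has the same linear, infinite-dimensional form whether or not $\bar B$ vanishes. We show that the memory needed to approach it is very different in the two cases.

Let $\Delta(M)$ be the least excess cost among all sampled-data controllers whose stored data have entropy at most $M$ nats. Suppose that \eqref{ric1}-\eqref{ric3} have a positive definite solution, that the additive noise is nondegenerate, and that $Ke^{As}BK$ is not identically zero (otherwise static feedback is optimal). Our contribution has three parts. Firstly, if $\bar B=0$, then
\begin{align}
\Delta(M)\sim D_M:=\frac{2}{2\nu-1}\Big(\frac{\nu\kappa}{\pi}\Big)^{2\nu}\Big(\frac hM\Big)^{2\nu-1},\qquad M\to\infty.\label{law}
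\end{align}
The integer $\nu$ equals $2$ unless $Ke^{Ah}BK=0$, and $\kappa>0$ is an explicit steady-state average along the optimal loop. Secondly, if $\bar B\ne0$, then $\Delta(M)=e^{-\Theta(M)}$. With $n$ states and $m$ inputs, an explicit controller with $2n+2m+2$ integer registers has excess cost $O(d^{-1/8})$. Thus input-dependent noise reduces the required memory from a power of $1/\epsilon$ to a logarithm. Thirdly, when $\bar B\neq0$ the same excess cost is reached with unknown noise coefficients, on an event whose probability tends to one. The number of registers is again independent of $d$, and no initial stabilizing gain is required.

Several ingredients come from earlier work. Signalling through a plant goes back to \cite{witsenhausen}, periodic resetting of a predictor appears in \cite{mondie}, and estimation from squared increments is classical \cite{genon}. We use reverse water-filling \cite{cover} and the quantization theorem of \cite{luschgy}. Allocating bits according to the local noise intensity is known from the coding of diffusions \cite{dereich}.

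Section II formulates the problem and develops the tools. Section III gives the two controllers for input-dependent noise and then determines the memory requirement. Section IV works out an example, and Section V concludes.

Notation: The superscript $'$ is the transpose, $|\cdot|$ is the Euclidean or Frobenius norm, $|z|_D^2=z'Dz$, $a_+=\max(a,0)$, and $A_K=A-BK$. Entropy $\Ent$ and mutual information $\MI$ are in nats. The positive constants $C,c$ may change from line to line. They depend only on the system matrices, $h$, $Q$ and $R$, except that in the proofs of Lemma \ref{lem:kappa} and Theorem \ref{thm:main} they may also depend on the initial state.

\section{Problem statement and preliminaries}
\subsection{Problem Statement}
Consider the system
\begin{align}
dx(t)&=(Ax(t)+Bu(t-h))dt+dW(t),\no\\
dW(t)&=(\bar Ax(t)+\bar Bu(t-h))dw(t)+G\,dv(t),\label{sys}
\end{align}
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $h>0$, $x(0)=x_0$ is deterministic, and $u=0$ on $[-h,0)$. The standard Brownian motions $w\in\mathbb R$ and $v\in\mathbb R^n$ are independent. The pair $\omega=(w,v)$ generates the filtration $\{\cF_t\}$. For $t\le0$, $\cF_t$ is trivial and $W(t)=0$. Inputs are progressively measurable with $\int_0^T\E|u|^2dt<\infty$ for all $T$. The performance index is
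\begin{align}
J=\limsup_{T\to\infty}\frac1T\int_0^T\E\big(|x(t)|_Q^2+|u(t-h)|_R^2\big)dt.\no
\end{align}

\begin{assumption}\label{ass}
$Q>0$, $R>0$, and \eqref{ric1}-\eqref{ric3} have a solution with $P>0$ and $Z>0$.
\end{assumption}
This is the mean-square stabilizability condition of \cite{zhang2017}. It is in force throughout. Invertibility of $G$ is assumed only where stated.

\begin{definition}
A digital controller consists of an integer $d\ge1$, a countable set containing an initial memory state $\mu_0$, and measurable maps $\pi_k$. With $\tau=h/d$, it acts by
\begin{align}
(u_k,\mu_{k+1})=\pi_k(\mu_k,x(k\tau)),\qquad u(t)=u_k\ \text{ on }[k\tau,(k+1)\tau),\no
\end{align}
where every $\mu_k$ lies in the countable set. Its memory is $\limsup_k\Ent(\mu_k)$. Let $J^*$ be the minimum of $J$ over all inputs. Then $\Delta(M)$ is the infimum of $J-J^*$ over all digital controllers with memory at most $M$.
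\end{definition}

\begin{remark}
Expressed in bits, $\Ent(\mu_k)$ is within one of the least mean length of a prefix code for $\mu_k$. Only stored data are counted; the description of the maps $\pi_k$ and the clock are not. At the sampling instants, \eqref{sys} is a discrete-time system with independent random coefficients, additive noise and input delay $d$.
\end{remark}

We will use the following representation several times. Fix $a\ge0$, let $\cG_a=\cF_a\vee\sigma(w)$, and let $d\Psi=A\Psi dt+\bar A\Psi dw$ with $\Psi(a)=I$. The inputs that arrive during $[a,a+h]$ are $\cF_a$-measurable. Hence, on this interval,
\begin{align}
x(s)=x^\circ(s)+z(s),\qquad z(s)=\Psi(s)\int_a^s\Psi^{-1}G\,dv,\label{gauss}
\end{align}
where $x^\circ$ is $\cG_a$-measurable. The process $z$ does not depend on the input and is Gaussian given $\cG_a$.

\subsection{Optimal Solution with Unlimited Memory}
For $t\ge-h$, define the predictor $p(t)=\E[x(t+h)|\cF_t]$ and the deviation $\tilde u(t)=u(t)+Kp(t)$. As in \cite{artstein},
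\begin{align}
&p(t)=e^{Ah}x(t)+\eta(t),\qquad \eta(t)=\int_{t-h}^te^{A(t-s)}Bu(s)ds\qquad(t\ge0),\label{pred}\\
&dp=(Ap+Bu)dt+e^{Ah}dW=(A_Kp+B\tilde u)dt+e^{Ah}dW.\label{dp}
\end{align}
Let $x^*,p^*,u^*$ denote the loop with $\tilde u=0$ for $t\ge0$. The next lemma is the completion of squares of \cite{zhang2017}, in the form that we need.

\begin{lemma}\label{lem:cost}
We have $J^*=\Tr(G'ZG)$, and every input satisfies
\begin{align}
J-J^*=\limsup_{T\to\infty}\frac1T\int_0^T\E|\tilde u|_\Upsilon^2dt.\label{gap}
\end{align}
Moreover, even if $G$ is a bounded deterministic function of time,
\begin{align}
\E|x(t)|^2+\E|p(t)|^2\le Ce^{-ct}|x_0|^2+C\int_0^te^{-c(t-s)}\big(|G(s)|^2+\E|\tilde u(s)|^2\big)ds.\label{gain}
\end{align}
In particular,
\begin{align}
\E|x(t)-x^*(t)|^2+\E|p(t)-p^*(t)|^2\le C\int_0^te^{-c(t-s)}\E|\tilde u(s)|^2ds.\label{diff}
\end{align}
\end{lemma}

\begin{proof}
Write $\E[dW\,dW']=\Sigma(t)dt$ and $Q_Z=Q+\bar A'Z\bar A$. Define
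\begin{align}
Z(s)&=e^{A'h}Pe^{Ah}+\int_s^he^{A's_1}Q_Ze^{As_1}ds_1,\no\\
V(t)&=\E|p(t-h)|_P^2+\int_{t-h}^t\Tr(Z(t-s)\Sigma(s))ds.\label{lyap}
\end{align}
The prediction error $x(t)-p(t-h)=\int_{t-h}^te^{A(t-s)}dW(s)$ is orthogonal to $\cF_{t-h}$. Denote its covariance by $\Xi(t)$. Since $Z(s)$ is continuous and positive definite on $[0,h]$, we have $c\E|x(t)|^2\le V(t)\le C\E|x(t)|^2$.

With $p$ and $u$ evaluated at $t-h$, It\^o's formula and $Z(0)=Z$ give
\begin{align}
&\dot V=\E[2p'P(Ap+Bu)]+\Tr(Z\Sigma(t))-\Tr(Q_Z\Xi),\no\\
&\Tr(Z\Sigma(t))=\Tr(G'ZG)+\E|\bar Ap+\bar Bu|_Z^2+\Tr(\bar A'Z\bar A\Xi).\label{vdot}
\end{align}
Adding the running cost and using \eqref{ric1} and \eqref{ric3}, we obtain
\begin{align}
\dot V+\E\big(|x(t)|_Q^2+|u(t-h)|_R^2\big)=\Tr(G'ZG)+\E|\tilde u(t-h)|_\Upsilon^2.\label{square}
\end{align}
Integration gives the inequality $\le$ in \eqref{gap}, with $\Tr(G'ZG)$ in place of $J^*$. If $J<\infty$, then $\int_0^TV=O(T)$, so each interval $[T,T+\sqrt T]$ contains a point where $V=O(\sqrt T)$. Integration up to that point gives the reverse inequality. Taking $\tilde u=0$ identifies $J^*$.

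Since $\E|x|_Q^2\ge cV$, \eqref{square} yields the bound on $\E|x(t)|^2$ in \eqref{gain}, and only the values of $\tilde u$ before $t-h$ enter it. The bound on $p$ follows from $\E|p(t)|^2\le\E|x(t+h)|^2$, where we may set $G=0$ after time $t$. Finally, $x-x^*$ solves \eqref{sys} with $x_0=0$, $G=0$ and the same deviation $\tilde u$ on $[0,\infty)$. This gives \eqref{diff}.
\end{proof}

Let $\nu\ge2$ be the least integer such that $KA^{\nu-2}e^{Ah}BK\ne0$, and put $\nu=\infty$ if there is none. By the Cayley-Hamilton theorem, either $\nu\le n+1$, or $\nu=\infty$ and $Ke^{As}BK\equiv0$. For finite $\nu$, define
\begin{align}
F=\Upsilon^{1/2}KA^{\nu-2}e^{Ah}BKe^{Ah},\qquad\sigma(x)=[\bar Ax\ \ G],\qquad\phi(x)=\sum_is_i(F\sigma(x))^{1/\nu},\no
\end{align}
where $s_i(\cdot)$ are the singular values. Singular values are Lipschitz in the matrix, so
\begin{align}
|\phi(x)-\phi(\bar x)|\le C|x-\bar x|^{1/\nu}.\label{holder}
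\end{align}

\begin{lemma}\label{lem:kappa}
Suppose that $\bar B=0$, $B\ne0$ and $G$ is invertible. Then $\nu$ is finite, and $\kappa=\lim_{t\to\infty}\E\phi(x^*(t))$ exists, is positive, and does not depend on $x_0$.
\end{lemma}

\begin{proof}
With $X=P^{1/2}BR^{-1/2}\ne0$ we have $KBK=R^{-1/2}X'XX'P^{1/2}\ne0$. Thus $\nu$ is finite and $\phi\ge s_1(FG)^{1/\nu}>0$.

Let $x^s$ be the optimal loop with zero initial state and additive noise coefficient $G1_{[s,\infty)}$. Then $x^s(s+t)$ has the law of $x^0(t)$. Applying \eqref{gain} to $x^*-x^s$ gives $\E|x^*(s+t)-x^s(s+t)|^2\le Ce^{-ct}$. By \eqref{holder}, $\E\phi(x^*(s+t))-\E\phi(x^0(t))$ tends to zero as $t\to\infty$, uniformly in $s$. The claims follow.
\end{proof}

\subsection{The Effect of the Arriving Inputs}
For an integer $N$, let $\ell=h/N$ and $t_j=j\ell$, and call $[t_j,t_{j+1})$ block $j$. We write $\|\cdot\|$ for the norm of $L^2([0,\ell];\mathbb R^m)$. For $0\le t\le\ell$, put
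\begin{align}
f(t)=\Upsilon^{1/2}Ke^{A(h+t)}B,\qquad g(t)=\int_0^tf(t-s)Ke^{A_Ks}ds,\qquad y_j(t)=\int_0^tf(t-s)u(t_j+s)ds.\no
\end{align}
The function $y_j$ is what must be subtracted from the predictor while block $j$ arrives. Indeed, at time $s=t_j+h+t\geq0$, \eqref{pred} reads
\begin{align}
Kp(s)=K\Big(e^{Ah}x(s)+\int_{t_j}^se^{A(s-s_1)}Bu(s_1)ds_1\Big)-\Upsilon^{-1/2}y_j(t).\label{arrive}
\end{align}
Let $\mathcal E$ be the span of the columns of $\Upsilon^{1/2}Ke^{At}$ and $g(t)$, so that $\dim\mathcal E\le2n$. Let $\Pi$ be the orthogonal projection onto $\mathcal E^\perp$.

\begin{lemma}\label{lem:local}
Suppose that $\bar B=0$ and $\nu<\infty$. For every input and every $j\ge0$, we have $y_j=-g\,p(t_j)+Y_j+r_j$, where
\begin{align}
Y_j(t)&=-F\sigma(x(t_j))\int_0^t\frac{(t-s)^{\nu-1}}{(\nu-1)!}d\omega(t_j+s),\no\\
\E\|r_j\|^2&\le C\ell^2\int_{t_j}^{t_{j+1}}\E|\tilde u|^2dt+C\ell^{2\nu+1}\Big(1+\sup_{[t_j,t_{j+1}]}\E|x|^2+\int_{t_j-h}^{t_{j+1}-h}\E|u|^2dt\Big).\no
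\end{align}
\end{lemma}

\begin{proof}
Substitute $u=\tilde u-Kp$ in $y_j$, solve \eqref{dp} from $t_j$, and exchange the integrals. This gives
\begin{align}
y_j(t)=-g(t)p(t_j)+\int_0^t(f-gB)(t-s)\,\tilde u(t_j+s)ds-\int_0^tg(t-s)e^{Ah}\sigma(x(t_j+s))d\omega(t_j+s).\no
\end{align}
The second term accounts for the first part of the bound. By the definition of $\nu$, $g(t)e^{Ah}=Ft^{\nu-1}/(\nu-1)!+O(t^\nu)$. By \eqref{sys}, $\E|x(t_j+s)-x(t_j)|^2$ is at most $C\ell$ times the expression in parentheses in the statement. It\^o's isometry now bounds the difference between the third term and $Y_j$.
\end{proof}

\subsection{Coding Bounds for the Gaussian Term}
Given $\cF_{t_j}$, the term $Y_j$ is Gaussian. We use two known facts about a centered Gaussian element $X$ of a Hilbert space, with covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$.

The first is reverse water-filling \cite[Ch. 10]{cover}. For every $\theta>0$ and every random element $\hat X$,
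\begin{align}
\theta^{-1}\E\|X-\hat X\|^2+2\MI(X;\hat X)\ge\sum_k\big[\min(\lambda_k/\theta,1)+(\log(\lambda_k/\theta))_+\big].\label{water}
\end{align}
The second is the theorem of Luschgy and Pag\`es \cite{luschgy}. If $\lambda_k\sim(\pi k)^{-2\nu}$, then the least value of $\E\dist(X,\mathcal C)^2$ over sets $\mathcal C$ with at most $e^\beta$ points is asymptotic to $c_\nu\beta^{1-2\nu}$ as $\beta\to\infty$, where
\begin{align}
c_\nu=\frac2{2\nu-1}\Big(\frac\nu\pi\Big)^{2\nu}.\no
\end{align}

\begin{lemma}\label{lem:code}
For an $m\times(n+1)$ matrix $D$, let $\phi_D=\sum_is_i(D)^{1/\nu}$ and $X(t)=D\int_0^t\frac{(t-s)^{\nu-1}}{(\nu-1)!}d\omega(s)$, $0\le t\le\ell$.
\begin{itemize}
\item[1)] For every $\Omega>0$ and every random element $\hat X$,
\begin{align}
\Omega^{2\nu}\E\|\Pi(X-\hat X)\|^2+2\MI(X;\hat X)\ge\frac{4\nu^2}{(2\nu-1)\pi}\ell\Omega\phi_D-C\log(2+\ell\Omega\phi_D).\no
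\end{align}
\item[2)] There is a set $\mathcal C$ with $\log\#\mathcal C\le\beta\phi_D+m\sqrt\beta$ and $\E\dist(X,\mathcal C)^2\le(1+o(1))c_\nu\ell^{2\nu}\beta^{1-2\nu}\phi_D$. Here $o(1)\to0$ as $\beta\to\infty$, uniformly in $D$ and $\ell$.
\item[3)] For each $L\geq1$ there is a subspace $\mathcal H_L$ of dimension $mL$, independent of $D$, with $\E\dist(X,\mathcal H_L)^2\le C|D|^2\ell^{2\nu}L^{1-2\nu}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathcal V$ be integration from $0$ on $L^2[0,\ell]$. The eigenvalues of the covariance of $\Pi X$ are the squared singular values of $\Pi(D\otimes\mathcal V^\nu)$. Up to an operator of rank two, $\mathcal V$ multiplies the $k$th Fourier coefficient by $\ell/(2\pi\mathrm ik)$ for $k\ne0$ and annihilates constants. A perturbation of bounded rank shifts the indices of singular values by a bounded amount. Therefore the number of eigenvalues exceeding $\xi^{-2\nu}$ is
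\begin{align}
\mathcal N(\xi)=\ell\phi_D\xi/\pi+O(1),\no
\end{align}
uniformly in $D,\ell,\xi$. Also $\mathcal N(\xi)=0$ when $\ell\phi_D\xi\le1$, because $\mathcal V$ has norm at most $\ell$. For $\theta=\Omega^{-2\nu}$, the right-hand side of \eqref{water} equals
\begin{align}
\int_0^1\mathcal N(\Omega s^{-1/(2\nu)})ds+2\nu\int_0^\Omega\mathcal N(\xi)\frac{d\xi}\xi
=\Big(\frac{2\nu}{2\nu-1}+2\nu\Big)\frac{\ell\Omega\phi_D}\pi+O(\log(2+\ell\Omega\phi_D)).\no
\end{align}
Since $\MI(\Pi X;\Pi\hat X)\le\MI(X;\hat X)$, this proves 1).

The same count shows that the scalar process with $D=\ell=1$ has $\lambda_k\sim(\pi k)^{-2\nu}$. Along the $i$th left singular vector of $D$, $X$ is a copy of this process with norm scaled by $s_i\ell^\nu$. Quantize this component with at most $\exp(\beta s_i^{1/\nu}+\sqrt\beta)$ points, and take the product of these sets. This proves 2); the term $\sqrt\beta$ makes the asymptotics uniform. For 3), take the first $L$ eigenfunctions of the scalar process on $[0,\ell]$ in each coordinate.
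\end{proof}

\subsection{The Information Carried by the State}
A controller might try to recover its past inputs from later states. When $\bar B=0$, those states reveal very little.

\begin{lemma}\label{lem:info}
Suppose that $\bar B=0$ and $G$ is invertible. For every input, every $T\ge h$ and every discrete random variable $\mu$,
\begin{align}
\MI(\cF_{T-\ell};\mu,x|_{[T,T+h]})\le\Ent(\mu)+\frac n2\log\frac h\ell+C\Big(1+\E|x(T)|^2+\int_{T-h}^T\E|u|^2dt\Big).\no
\end{align}
\end{lemma}

\begin{proof}
By the chain rule, the left-hand side is at most
\begin{align}
\Ent(\mu)+\MI(\cF_{T-\ell};x(T))+\MI(\cF_T;x|_{[T,T+h]}\,|\,x(T)).\no
\end{align}
For the second term, use \eqref{gauss} with $a=T-\ell$. Given $\cG_a$, $x(T)$ is Gaussian with covariance $\int_a^TU(s)U(s)'ds$, where $U(s)=\Psi(T)\Psi(s)^{-1}G$. The stochastic Liouville formula gives
\begin{align}
\E\log|\det U(s)|=\log|\det G|+(T-s)\Tr(A-\bar A^2/2).\no
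\end{align}
By concavity of $\log\det$, the differential entropy of $x(T)$ given $\cG_a$ is at least $\frac n2\log\ell-C$. Its unconditional differential entropy is at most $C(1+\E|x(T)|^2)$. The difference bounds the second term.

For the third term, condition on $\cF_T$. Since $\bar B=0$, the path $x|_{[T,T+h]}$ is the solution with zero input, started from $x(T)$, with $dv$ replaced by $dv+G^{-1}Bu(t-h)dt$. This shift is deterministic under the conditioning. By the Cameron-Martin theorem and data processing, the relative entropy of the path with respect to the zero-input law is at most $\frac12\int_{T-h}^T|G^{-1}Bu|^2dt$. The zero-input law depends only on $x(T)$, so the expectation of this quantity bounds the third term.
\end{proof}

\section{Memory-limited optimal control design}
Lemma \ref{lem:info} fails when $\bar B\ne0$, because the arriving input then changes the quadratic variation of the state. We first turn this into a controller, then add learning, and finally determine $\Delta(M)$.

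\subsection{Model-Based Algorithm for Input-Dependent Noise}
Fix a nonzero entry $b=\bar B_{i_0j_0}$, and let $\mathbf e$ be the $j_0$th unit vector of $\mathbb R^m$. Set
\begin{align}
d=6mN^2,\qquad\delta=N^{-1/8},\qquad\Phi=e^{A\ell},\qquad\Gamma=\int_0^\ell e^{As}B\,ds.\no
\end{align}
Each block is divided into $6m$ slots of $N$ sampling periods. In this subsection, $[\cdot]$ rounds each coordinate to the grid $\tau\mathbb Z$. Algorithm 1 uses approximations $\hat K$ of $K$ and $\hat b$ of $|b|$.

\begin{algorithm}
\caption{Predictor feedback with read-back}
\begin{itemize}
\item[1)] Set $j=0$ and $\hat\eta_0=\zeta_0=0$.
\item[2)] At time $t_j$, compute $a_j=[-\hat K(e^{Ah}x(t_j)+\hat\eta_j)]$.
\item[3)] (Write) Let $\alpha\ge0$ run through the positive and negative parts of the $m$ coordinates of $a_j$, in a fixed order. For each $\alpha$, issue $a_j+\delta\alpha\mathbf e$, $a_j-\delta\alpha\mathbf e$ and $a_j$ in three consecutive slots of block $j$.
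\item[4)] (Read) During the same three slots, add up the squared increments of the rounded samples $[x_{i_0}(k\tau)]$, with weights $1$, $1$ and $-2$. From the sum $\Lambda$, compute $\hat\alpha=[(\delta\hat b)^{-1}(\Lambda_+/(2N\tau))^{1/2}]$. Accumulate the $2m$ values $\hat\alpha$, as positive and negative parts, into a vector $\hat a_{j-N}$.
\item[5)] At time $t_{j+1}$, set $\hat\eta_{j+1}=[\Phi\hat\eta_j+\Gamma a_j-\Phi^N\Gamma\hat a_{j-N}]$ and $\zeta_{j+1}=[\Phi\zeta_j+\Gamma a_j]$. If $N$ divides $j+1$, overwrite $\hat\eta_{j+1}$ by $\zeta_{j+1}$ and then set $\zeta_{j+1}=0$. Increase $j$ and return to 2).
\end{itemize}
\end{algorithm}

Between samples, the algorithm stores the current $a$, $\hat a$, $\hat\eta$, $\zeta$, the last rounded sample of $x_{i_0}$, and the running sum $\Lambda$. These are $2n+2m+2$ integers, in units of $\tau$ or $\tau^2$.

\begin{theorem}\label{thm:read}
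Suppose that $\bar B\ne0$, and let $G$ be arbitrary. There are $N_0$ and $C$, independent of $x_0$, with the following property. If $N\ge N_0$, $|\hat K-K|\le\delta$ and $|\hat b-|b||\le\delta$, then Algorithm 1 has memory at most $C\log d$ and
\begin{align}
J-J^*\le Cd^{-1/8}.\no
\end{align}
\end{theorem}

\begin{proof}
Take all signals to be zero at negative times, and define
\begin{align}
S(t)=1+\sup_{t-3h\le s\le t}\big(\E|x(s)|^2+\E|u(s)|^2\big).\no
\end{align}
This is locally bounded, because each input grows at most linearly in the preceding samples. We will show that
\begin{align}
\E|\tilde u(t)|^2\le C\delta^2S(t).\label{key}
\end{align}
Fix $t$ in block $j$, and write $S=S(t)$. Throughout any block $i$ we have $|u-a_i|\le\delta|a_i|$. Thus $\E|a_i|^2\le4S$ for $j-2N\le i\le j$, provided that $\delta\le1/2$.

We first estimate the reading error in a block $i\geq0$ with $j-N\le i<j$. The inputs arriving in this block were written from $a_{i-N}$; for $i<N$ this holds with $a_{i-N}=0$. Consider the three slots that carry a value $\alpha$, and label them $\iota=1,-1,0$. Put
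\begin{align}
\chi_\iota=(\bar Ax(t_i)+\bar Ba_{i-N})_{i_0}+\iota b\delta\alpha,\qquad q_\iota=\chi_\iota^2+|G_{i_0}|^2,\no
\end{align}
where $G_{i_0}$ is row $i_0$ of $G$. These variables are $\cF_{t_i}$-measurable, and
\begin{align}
q_1+q_{-1}-2q_0=2b^2\delta^2\alpha^2.\label{second}
\end{align}
Let $\xi_k$ be an increment of the rounded samples in slot $\iota$. Let $\xi_k^\circ$ be the increment of $\chi_\iota w+G_{i_0}v$ over the same sampling period. Since $\E|x(s)-x(t_i)|^2\le C\ell S$ on the block, \eqref{sys} gives
\begin{align}
\E|\xi_k-\xi_k^\circ|^2\le C(\tau^2+\tau\ell)S\le C\tau\ell S,\qquad\E|\xi_k^\circ|^2\le C\tau S.\no
\end{align}
Hence $\E|\xi_k^2-(\xi_k^\circ)^2|\le C\tau\sqrt\ell\,S$. Given $\cF_{t_i}$, the $N$ variables $\xi_k^\circ$ of the slot are independent centered Gaussians of variance $\tau q_\iota$. It follows that
\begin{align}
\E\Big|\frac1{N\tau}\sum_k\xi_k^2-q_\iota\Big|\le C(\sqrt\ell+N^{-1/2})S\le C\delta^4S.\no
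\end{align}
Combine this with \eqref{second} and the inequality $|\sqrt{s_+}-\sqrt{s_1}|^2\le|s-s_1|$, valid for $s_1\ge0$. We obtain $\E|\hat\alpha-|b|\alpha/\hat b|^2\le C\delta^2S$, and therefore
\begin{align}
\E|\hat a_{i-N}-a_{i-N}|^2\le C\delta^2S.\label{readerr}
\end{align}

Next, let $\eta_j^\circ=\sum_{i=j-N}^{j-1}\Phi^{j-1-i}\Gamma a_i$. It obeys the recursion for $\hat\eta$ in step 5), with $a$ in place of $\hat a$ and without rounding. Just after a reset, $|\hat\eta-\eta^\circ|\le CN\tau\le C\delta$. There are fewer than $N$ updates since the last reset, $|\Gamma|\le C/N$, and $|\Phi^i|\le C$ for $0\le i\le2N$. So \eqref{readerr} and Minkowski's inequality give $\E|\hat\eta_j-\eta_j^\circ|^2\le C\delta^2S$. Also $\E|\eta_j^\circ-\eta(t_j)|^2\le C\delta^2S$, because $|u-a_i|\le\delta|a_i|$. By step 2) and \eqref{pred},
\begin{align}
\E|a_j+Kp(t_j)|^2\le C\delta^2S.\no
\end{align}
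Finally, $\E|u(t)-a_j|^2\le C\delta^2S$, and $\E|p(t)-p(t_j)|^2\le C\ell S$ by \eqref{pred}-\eqref{dp}. This proves \eqref{key}.

By \eqref{gain}, \eqref{key} and $u=\tilde u-Kp$, we have $\sup_{t\le T}S\le C(1+|x_0|^2)+C\delta^2\sup_{t\le T}S$. Thus $S$ is bounded once $N$ is large. The same inequalities then give $\limsup S\le C+C\delta^2\limsup S$, so $\limsup S\le C$. Now \eqref{gap} and \eqref{key} yield $J-J^*\le C\delta^2\le Cd^{-1/8}$.

The estimates above also show that each stored quantity eventually has mean absolute value at most $C$. An integer random variable satisfies
\begin{align}
\Ent(X)\le\log(1+\E|X|)+2,\label{intent}
\end{align}
because the geometric law maximizes the entropy of $|X|$ for a given mean. Each register therefore contributes $O(\log d)$.
\end{proof}

The model in \cite{wang} has no additive noise and uses the total cost. The same construction covers that setting in continuous time.

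\begin{corollary}
Under the conditions of Theorem \ref{thm:read}, let $G=0$ and run Algorithm 1 without rounding, with $2n+2m+2$ real registers. For large $N$, $\E|x(t)|^2+\E|u(t)|^2\le Ce^{-ct}|x_0|^2$, and the total cost over $[0,\infty)$ exceeds its minimum by at most $Cd^{-1/8}|x_0|^2$.
\end{corollary}

\begin{proof}
The term $1$ in $S(t)$ was needed only for $G$ and for rounding, so \eqref{key} holds without it. Take $c$ from \eqref{gain}, and let $E_T=\sup_{0\le t\le T}e^{ct/2}\E|\tilde u(t)|^2$. Then \eqref{gain} and \eqref{key} give $E_T\le C\delta^2(|x_0|^2+E_T)$. Hence $E_T\le C\delta^2|x_0|^2$ for all $T$, and \eqref{gain} gives the decay. By \eqref{square}, any finite total cost equals a constant independent of the input plus $\int_0^\infty\E|\tilde u|_\Upsilon^2dt$.
\end{proof}

\subsection{Online Algorithm for Unknown Noise Coefficients}
As in \cite{wang}, suppose now that $A$ and $B$ are known and the noise coefficients are not. Choose points $u^1,\dots,u^l\in\mathbb R^m$ such that no nonzero polynomial of degree at most two vanishes on all of them. Let $N$ be a multiple of $l$, and let $d=6mN^2$.

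Issue $u^1,\dots,u^l$ on $l$ equal parts of $[0,h)$, and issue $0$ on $[h,2h)$. Let $\varphi_k$ list the monomials of degree at most two in $(x(k\tau),u_{k-d})$, and let $\xi_k=x((k+1)\tau)-x(k\tau)$. Accumulate
\begin{align}
\mathcal S=\tau\sum_{k=d}^{2d-1}\varphi_k\varphi_k',\qquad\mathcal T=\sum_{k=d}^{2d-1}\varphi_k\,\mathrm{vec}(\xi_k\xi_k')',\no
\end{align}
rounding the samples and the partial sums to $\tau^2\mathbb Z$. Then $\hat\Theta=\mathcal S^{-1}\mathcal T$ estimates the coefficient matrix $\Theta$ of the polynomial $GG'+(\bar Ax+\bar Bu)(\bar Ax+\bar Bu)'$.

The numbers $\bar B_{ij}^2$ and the map $Z\mapsto[\bar A\ \bar B]'Z[\bar A\ \bar B]$ are linear functions of $\Theta$. Equations \eqref{ric1}-\eqref{ric3} involve $\bar A$ and $\bar B$ only through this map. Substitute $\hat\Theta$, and let $\hat K$ be the gain of a solution of least norm subject to $P\ge0$, $Z\ge0$ and $\Upsilon\ge R/2$. Let $\hat b^2$ be the largest estimate of a number $\bar B_{ij}^2$, attained at $(i_0,j_0)$. Start Algorithm 1 at time $2h$. If any of these steps is undefined, issue $0$ from then on.

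\begin{theorem}\label{thm:learn}
This controller depends only on $A,B,Q,R,h,d$, and its number of integer registers depends only on $n$ and $m$. Suppose that $\bar B\ne0$ and $G$ is invertible. Then there is an event in $\cF_{2h}$, of probability tending to one as $d\to\infty$, on which:
\begin{itemize}
\item[1)] $\mathcal S$ and $\mathcal T$ occupy $O(\log d)$ bits;
\item[2)] conditionally on $\cF_{2h}$, the other registers have memory at most $C\log d$, and the average cost is at most $J^*+Cd^{-1/8}$.
\end{itemize}
\end{theorem}

\begin{proof}
On $[0,2h]$, the state does not depend on $d$ and has moments of every order. Freezing the diffusion coefficient at $k\tau$ and dropping the drift changes $\xi_k$ by $O(\tau)$ in every $L^q$, $q<\infty$. Hence $\mathcal T-\mathcal S\Theta$ is a sum of $d$ martingale differences of $L^2$ norm $O(\tau)$ and $d$ remainders of $L^2$ norm $O(\tau^{3/2})$. Its $L^2$ norm is $O(\sqrt\tau)$.

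The matrix $\mathcal S$ converges almost surely to $\int_h^{2h}\varphi\varphi'dt$. If this limit were singular, a nonzero polynomial $\psi(x,u)$ of degree at most two would vanish along the path. By \eqref{gauss}, the states at finitely many distinct times in $(h,2h)$ have a joint density. So, almost surely, the path of $x$ over each of the $l$ parts lies in the zero set of no nonzero polynomial of degree at most two. Thus $\psi(\cdot,u^i)\equiv0$ for every $i$, and then $\psi\equiv0$, a contradiction. We conclude that $\hat\Theta-\Theta=O(\sqrt\tau)$ in probability. Both $\mathcal S$ and $\mathcal T$ are bounded in probability, which gives 1).

We next show that the selected gain is Lipschitz at $\Theta$. With $\bar A_K=\bar A-\bar BK$, equation \eqref{ric1} reads
\begin{align}
A_K'P+PA_K+\bar A_K'Z\bar A_K+Q+K'RK=0.\no
\end{align}
So every solution with $P,Z\ge0$ has $P>0$ and $Z>0$. Such a solution is unique: by Lemma \ref{lem:cost}, $\Tr(G'ZG)$ is the optimal cost for every $G$, which determines $Z$, and \eqref{ric2} determines $P$.

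A symmetric pair $(P_1,Z_1)$ in the kernel of the Jacobian of \eqref{ric1}-\eqref{ric2} satisfies $A_K'P_1+P_1A_K+\bar A_K'Z_1\bar A_K=0$, and it satisfies \eqref{ric2} with $Q=0$. Form \eqref{lyap} with $(P_1,Z_1,0)$ in place of $(P,Z,Q)$. By \eqref{vdot}, its derivative along the optimal loop is $\Tr(G'Z_1G)$ for $t>h$. It is bounded for every choice of $G$, so $Z_1=0$ and then $P_1=0$.

The implicit function theorem now gives, for $\hat\Theta$ near $\Theta$, a locally unique solution that depends smoothly on $\hat\Theta$ and meets the constraints. Solutions of least norm are therefore bounded as $\hat\Theta\to\Theta$. By uniqueness they converge to $(P,Z)$, and so they eventually coincide with the smooth branch.

Since $\sqrt\tau=o(\delta)$, the hypotheses of Theorem \ref{thm:read} hold with probability tending to one. At time $2h$ all pending inputs are zero. Theorem \ref{thm:read} with initial state $x(2h)$ gives 2).
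\end{proof}

\begin{remark}
Nothing is claimed off the event in Theorem \ref{thm:learn}. The theorem also relies on fast sampling. In return, the number of stored quantities does not grow with $d$, whereas the algorithm of \cite{wang} learns $n(n+1)(d+1)/2+m(m+1)/2+mn$ numbers and starts from a stabilizing gain.
\end{remark}

\subsection{The Memory Requirement of Arbitrary Controllers}
We now give the main result.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, and let $G$ be invertible.
\begin{itemize}
\item[1)] If $\nu=\infty$, then $\Delta(M)=0$ for all $M\ge0$.
\item[2)] If $\nu<\infty$ and $\bar B\ne0$, then $e^{-CM}\le\Delta(M)\le e^{-cM}$ for all large $M$.
\item[3)] If $\nu<\infty$ and $\bar B=0$, then \eqref{law} holds with $\kappa$ as in Lemma \ref{lem:kappa}.
\end{itemize}
When $\bar B=0$, case 1) occurs only for $B=0$.
\end{theorem}

\begin{proof}
If $\bar B=B=0$, then $K=0$ and $\nu=\infty$. So Lemma \ref{lem:kappa} applies in case 3), and it also gives the last statement. The rest of the proof has four parts. Averages over an infinite time range are understood as upper limits.

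\emph{Case 1), and the upper bound in case 2).} If $\nu=\infty$, take $u_k=-Ke^{Ah}x(k\tau)$. The input lies in the range of $K$, so $K\eta=0$ and $\tilde u(t)=K(p(t)-p(k\tau))$ on the $k$th sampling period. Thus \eqref{key} holds with $\tau$ in place of $\delta^2$. The argument that follows \eqref{key} gives $J-J^*\le C\tau$ for small $\tau$, which proves 1). The upper bound in 2) follows from Theorem \ref{thm:read} with the largest $N$ such that $C\log d\le M$.

\emph{The lower bound in case 2).} Consider a digital controller with memory at most $M$ and $\Delta=J-J^*<\infty$. By \eqref{gap} and \eqref{diff}, the time average of $\E|u-u^*|^2$ is at most $C\Delta$. On the $k$th sampling period $u$ is $\cF_{k\tau}$-measurable, so \eqref{dp} and $K\neq0$ give
\begin{align}
\E|u(s)-u^*(s)|^2\ge\int_0^{s-k\tau}|Ke^{A_Ks_1}e^{Ah}G|^2ds_1\ge c(s-k\tau).\no
\end{align}
Hence $\tau\le C\Delta$. Since $\E|u^*(s)-u^*(k\tau)|^2\le C\tau$, the average over $k$ of $\E|u_k-u^*(k\tau)|^2$ is at most $C\Delta$.

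Fix $t=k\tau\geq h$, and use \eqref{gauss} with $a=t-h$ for both $x$ and $x^*$. The process $\zeta(s)=\int_a^se^{A(s-s_1)}Bu^*(s_1)ds_1$ satisfies $\dot\zeta=A_K\zeta-BKe^{Ah}x^*$ on $[a,t]$, up to an $\cF_a$-measurable term. Therefore, up to a $\cG_a$-measurable term,
\begin{align}
u^*(t)=-Ke^{Ah}z(t)+\int_a^tH(s)\Psi(s)^{-1}G\,dv(s),\qquad H(s)=\int_s^tKe^{A_K(t-s_1)}BKe^{Ah}\Psi(s_1)ds_1,\no
\end{align}
where the stochastic integral is a Wiener integral given $\cG_a$. Thus $u^*(t)$ is Gaussian given $\cG=\cG_a\vee\sigma(z(t))$. Since $\Psi$ and $G$ are invertible, its conditional covariance vanishes only if $H$ is constant, that is, only if $Ke^{A_Ks}BK\equiv0$. This is not the case: if $i$ is the least integer with $KA^iBK\ne0$, then $KA_K^iBK=KA^iBK$.

So the largest eigenvalue $\lambda$ of the conditional covariance is almost surely positive. It is a fixed function of the increments of $w$ on $[a,t]$. Hence there is $c_0>0$, independent of $t$ and of the controller, such that $\lambda\ge c_0$ with probability at least $3/4$.

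The state $x(t)$ is $\cG$-measurable, so $u_k$ is a function of $\mu_k$ given $\cG$. Let $\mathsf h$ be the entropy of the conditional law of $\mu_k$. For large $k$ we have $\E\mathsf h\le M+1$, so $\mathsf h\le2(M+1)$ with probability at least $1/2$. The scalar Gaussian distortion-rate bound gives
\begin{align}
\E|u_k-u^*(t)|^2\ge\E(\lambda e^{-2\mathsf h})\ge\tfrac14c_0e^{-4(M+1)}.\no
\end{align}
Averaging over $k$ yields $\Delta\ge ce^{-4M}$.

\emph{The lower bound in case 3).} From now on, $N=\lfloor M/\log^2M\rfloor$, and $o(1)$ refers to $M\to\infty$, uniformly over controllers. Note that $\ell^{2\nu}=o(D_M)$. Consider a digital controller with memory at most $M$. We may assume that $\Delta=J-J^*\le D_M$.

Let $T$ be a positive multiple of $h$, and put $\mathcal D=(\mu_{T/\tau},x|_{[T,T+h]})$. The input on $[T,T+h)$ is a function of $\mathcal D$. Let $j$ run over the $N-1$ blocks contained in $[T-h,T-\ell]$. For $s=t_j+h+t$, define
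\begin{align}
\hat y_j(t)=\Upsilon^{1/2}\Big(u(s)+Ke^{Ah}x(s)+K\int_T^se^{A(s-s_1)}Bu(s_1)ds_1\Big).\no
\end{align}
This is a function of $\mathcal D$. After multiplication by $\Upsilon^{1/2}$, the contribution of $[t_j,T]$ to the integral term of \eqref{arrive} belongs to $\mathcal E$. So \eqref{arrive} and Lemma \ref{lem:local} give
\begin{align}
\Pi(\hat y_j-Y_j)=\Pi\big(\Upsilon^{1/2}\tilde u(t_j+h+\cdot)+r_j\big).\label{recon}
\end{align}
In other words, a good controller reconstructs every $\Pi Y_j$ from $\mathcal D$.

Let $\MI_j=\MI(\cF_{t_{j+1}};\mathcal D\,|\,\cF_{t_j})$. The chain rule gives $\sum_j\MI_j\le\MI(\cF_{T-\ell};\mathcal D)$. Apply Lemma \ref{lem:code} 1) conditionally on $\cF_{t_j}$, with $D=-F\sigma(x(t_j))$ and $\Omega=\pi M/(\nu\kappa h)$. Since $\ell\Omega\to\infty$ and $\phi$ is bounded away from zero, the logarithmic term is negligible. Summing over $j$, we find
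\begin{align}
\Omega^{2\nu}\sum_j\E\|\Pi(\hat y_j-Y_j)\|^2+2\MI(\cF_{T-\ell};\mathcal D)\ge(1-o(1))\frac{4\nu^2\Omega}{(2\nu-1)\pi}\,\ell\sum_j\E\phi(x(t_j)).\label{window}
\end{align}

Now average over $T=h,2h,\dots$. By \eqref{gap}-\eqref{diff}, the averages of $\sup_{[T-h,T]}\E|x|^2$ and $\int_{T-h}^T\E|u|^2$ are at most $C$. The average of $\sup_{[T-h,T]}\E|x-x^*|^2$ is at most $C\Delta=o(1)$. This has three consequences.
\begin{itemize}
\item By \eqref{holder} and Lemma \ref{lem:kappa}, the average of $\ell\sum_j\E\phi(x(t_j))$ is $h\kappa+o(1)$.
\item By Lemma \ref{lem:info}, the average of $\MI(\cF_{T-\ell};\mathcal D)$ is at most $M+O(\log M)$.
\item By \eqref{recon}, Lemma \ref{lem:local} and Minkowski's inequality, the average of the sum on the left of \eqref{window} is at most $h\big(\sqrt\Delta+C(\ell^2\Delta+\ell^{2\nu})^{1/2}\big)^2=h\Delta+o(D_M)$.
\end{itemize}
Since $\Omega h\kappa/\pi=M/\nu$, we obtain
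\begin{align}
\Omega^{2\nu}\big(h\Delta+o(D_M)\big)\ge\Big(\frac{4\nu}{2\nu-1}-2-o(1)\Big)M=\Big(\frac2{2\nu-1}-o(1)\Big)M.\no
\end{align}
But $\Omega^{2\nu}hD_M=2M/(2\nu-1)$. Therefore $\Delta\ge(1-o(1))D_M$.

\emph{The upper bound in case 3).} Fix $0<\vartheta<1$, and set
\begin{align}
d=N^{2\nu},\qquad\beta=\frac{(1-\vartheta)M}{N\kappa},\qquad L=\lceil\beta^2\rceil.\no
\end{align}
Then $\beta$ is of order $\log^2M$, and $\tau=o(D_M)$. Constants may now depend on $\vartheta$, and rounding is to the grid $\tau^2\mathbb Z$. Fix an orthonormal basis of $\mathcal H=\mathcal E+\mathcal H_L$ that extends one of $\mathcal E$.

During block $j$, the controller keeps the rounded value $\hat x_j$ of $x(t_j)$. It also accumulates $\int e^{A(t_j-s)}Bu(s)ds$ over the block, and the coordinates of the projection of $y_j$ on $\mathcal H$. All of these are linear in the inputs of the block, so they can be updated and rounded at each sample. Call the results $\hat\zeta_j$ and $\check y_j$.

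Let $\mathcal C_j$ be the set in Lemma \ref{lem:code} 2) for $D=-F\sigma(\hat x_j)$. At the end of the block, choose $\gamma_j\in\mathcal C_j$ to minimize $\|\Pi(\check y_j-\gamma_j)\|$. Keep a record of $\hat x_j$, $\hat\zeta_j$, the coordinates of $(I-\Pi)\check y_j$, and the index of $\gamma_j$. This record determines
\begin{align}
\hat y_j=(I-\Pi)\check y_j+\Pi\gamma_j.\no
\end{align}
Only the last $N$ records are kept. For $j<0$ we take $\hat\zeta_j=0$ and $\hat y_j=0$. At a sampling instant $s=t_j+t$ in block $j$, issue
\begin{align}
u=-K\Big(e^{Ah}x(s)+\sum_{i=j-N}^je^{A(s-t_i)}\hat\zeta_i\Big)+\frac{\Upsilon^{-1/2}}\tau\int_t^{t+\tau}\hat y_{j-N}(s_1)ds_1,\label{fifo}
\end{align}
where $\hat\zeta_j$ has its current partial value.

Let $\epsilon_j=\ell^{-1}\int_{t_j}^{t_{j+1}}\E|\tilde u|_\Upsilon^2dt$. By Lemma \ref{lem:local} and the choice of $\gamma_i$,
\begin{align}
\|\hat y_i-y_i\|&\le\dist(Y_i,\mathcal C_i)+\|r_i\|+2\|\check y_i-y_i\|,\no\\
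\|\check y_i-y_i\|&\le\dist(Y_i,\mathcal H_L)+\|r_i\|+C\sqrt L\,\tau.\label{coderr}
\end{align}
Induction over the samples shows that every $\epsilon_j$ is finite. Let $\bar\epsilon=\max_{0\le i\le j}\epsilon_i$. By \eqref{gain}, up to time $t_{j+1}$, the moments $\E|x|^2$, $\E|p|^2$ and the block averages of $\E|u|^2$ are at most $C(1+\bar\epsilon)$.

Compare \eqref{fifo} with \eqref{arrive}. On block $j$, $\Upsilon^{1/2}\tilde u$ is the average of $\hat y_{j-N}-y_{j-N}$ over the current sampling period, plus an error. The error consists of the rounding in the $\hat\zeta_i$, which is $O(\tau)$ in total, and the variations of $p$ and $y_{j-N}$ within one sampling period. Its mean square is at most $C\tau(1+\bar\epsilon)$.

Averaging is a contraction in $L^2$. Replacing $x(t_i)$ by $\hat x_i$ changes $Y_i$ by $O(\ell^\nu\tau^2)$ in root mean square. The numbers $\tau$, $\ell^{2\nu}$, $(\ell/L)^{2\nu-1}$ and $L\tau^2/\ell$ are all $o(D_M)$. So \eqref{coderr} and Lemmas \ref{lem:local} and \ref{lem:code} give
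\begin{align}
\sqrt{\epsilon_j}\le\Big((1+o(1))c_\nu(\ell/\beta)^{2\nu-1}\E\phi(\hat x_{j-N})\Big)^{1/2}+C\ell\sqrt{\bar\epsilon}+o\big(\sqrt{D_M}\big)\sqrt{1+\bar\epsilon},\label{boot}
\end{align}
where the first term is absent for $j<N$.

Since $\E\phi(\hat x_{j-N})\le C(1+\bar\epsilon)$, applying \eqref{boot} to all blocks up to $j$ gives $\bar\epsilon\le CD_M(1+\bar\epsilon)+C\ell^2\bar\epsilon$. Hence $\sup_j\epsilon_j\le CD_M$ for large $M$. Then \eqref{diff}, \eqref{holder} and Lemma \ref{lem:kappa} give $\limsup_j\E\phi(\hat x_j)\le\kappa+o(1)$. Returning to \eqref{boot} and \eqref{gap}, we obtain
\begin{align}
J-J^*\le(1+o(1))c_\nu(\ell/\beta)^{2\nu-1}\kappa=(1+o(1))(1-\vartheta)^{1-2\nu}D_M.\no
\end{align}

It remains to count the memory. By \eqref{intent}, each rounded number has entropy $O(\log M)$. Given $\hat x_j$, the index of $\gamma_j$ has entropy at most $\beta\E\phi(\hat x_j)+m\sqrt\beta$. The $N$ records and the $O(L)$ accumulators therefore need at most
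\begin{align}
N\big(\beta(\kappa+o(1))+m\sqrt\beta+C\log M\big)+CL\log M=(1-\vartheta+o(1))M\no
\end{align}
nats, which is less than $M$ for large $M$. Letting $\vartheta\to0$ completes the proof.
\end{proof}

\begin{remark}
The lower bound in case 3) uses the memory constraint only at the times $h,2h,\dots$. It therefore remains valid for controllers that observe $x$ continuously and use unlimited analog storage between those times.
\end{remark}

\section{Numerical example}
Consider the integrator with $n=m=1$, $A=\bar A=0$, $B=G=Q=R=1$ and $\bar B=b$. Equations \eqref{ric1}-\eqref{ric3} become
\begin{align}
Z=P+h,\qquad P^2=1+b^2(P+h),\qquad K=1/P.\no
\end{align}
They have a positive solution for every $b$, and $\nu=2$.

If $b=0$, then $P=K=\Upsilon=F=\kappa=1$ and $J^*=1+h$. Theorem \ref{thm:main} gives
\begin{align}
\Delta(M)\sim\frac{32h^3}{3\pi^4M^3}\approx0.1095\,\frac{h^3}{M^3}.\no
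\end{align}
Thus, as $\epsilon\to0$, about $0.69\,h\,\epsilon^{-1/3}$ bits are necessary and sufficient for excess cost $\epsilon$.

If $b\ne0$, the optimal cost $P+h$ is larger. Nevertheless, Algorithm 1 comes within $\epsilon$ of it with six integer registers and $O(\log(1/\epsilon))$ bits, and no digital controller does so with $o(\log(1/\epsilon))$ bits. The constants in Theorem \ref{thm:read} grow as $b\to0$, since weaker noise has to be sampled faster before it can be read.

\section{Conclusion}
Under mean-square stabilizability and nondegenerate additive noise, we have determined the memory needed for near-optimal control with input delay. Outside the case where static feedback is optimal, it follows an exact power law when the noise does not depend on the input, and it is logarithmic when the noise does. In the second case the augmented state need not be stored at all, and this remains true with high probability when the noise coefficients have to be learned. The results concern average memory, exact state samples and a freely chosen sampling rate. Measurement noise, and the best tradeoff at a prescribed sampling rate, remain open.

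\end{document}
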